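\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand*{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\one}{\boldsymbol{1}}

\title{An Elementary Proof of the Approximation Advantage of\\ Complex-Reaction Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Gao, and Zhou compared complex-valued and real-valued networks with one hidden layer. Their main theorem states that, under some input distribution, there is a radial function that complex-reaction networks approximate with polynomially many parameters, while real-valued networks need exponentially many. Their argument depends on the Fourier-analytic lower bound of Eldan and Shamir. This work gives a short, self-contained proof based on finite differences in the plane and the pigeonhole principle. The conclusion is also stronger. For every dimension and every $n$, we construct a distribution under which six complex neurons compute the indicator of the unit ball exactly, while every real-valued network with $n$ neurons has mean squared error at least $1/200$, whatever its weights and activations.
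\end{abstract}

\section{Introduction} \label{sec:intro}
Networks with one hidden layer are universal approximators~\cite{leshno1993}, so architectures are usually compared by the number of parameters they need. Eldan and Shamir~\cite{eldan2016} found a radial function that requires exponential width of real-valued networks with one hidden layer, with no restriction on the weights. Safran and Shamir~\cite{safran2017} reduced to that result to obtain an exponential bound for the indicator of a ball, at squared error of order $d^{-4}$ in dimension $d$. Daniely~\cite{daniely2017} and Bortolotto et al.~\cite{bortolotto2026} proved related lower bounds by orthogonal polynomials, under bounds on the size of the neurons.

For complex-valued networks, Zhang, Gao, and Zhou~\cite{zhang2021} introduced the \emph{complex-reaction network}. Their main approximation theorem~\cite[Theorem 2]{zhang2021} asserts that some probability measure and some radial function on $\mathbb{R}^{2d}$ have two properties. First, complex-reaction networks with $O((d+1)(2d)^{3.75})$ parameters reach any positive mean squared error. Second, real-valued networks with $O(C_1(2d+1)e^{2C_1d})$ parameters have error bounded below by a positive constant, where $C_1$ does not depend on $d$. Both kinds of network have one hidden layer. Wu et al.~\cite{wu2021} applied this theorem to flexible transmitter networks, and later showed that real-valued networks of finite width cannot learn a single non-degenerate complex neuron~\cite{wu2023}.

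The argument in~\cite{zhang2021} obtains the upper bound through a chain of Lipschitz approximations. It imports the lower bound from~\cite{eldan2016}, which needs Fourier transforms of tempered distributions, estimates for Bessel functions, concentration on the sphere, and a random choice of signs. We know of no earlier proof that avoids this machinery. Our contributions are the following:
\begin{itemize}
\item We prove the separation from four short lemmas. The proof uses no Fourier analysis, no high-dimensional geometry, and no result from the literature.
\item For complex-reaction networks, we reach error zero with six neurons, that is, with $O(d)$ parameters.
\item For real-valued networks, we obtain error at least $1/200$ against any width prescribed in advance, with arbitrary weights and arbitrary Borel activations. This holds for every $d\geq1$.
\end{itemize}
The separate result of~\cite{zhang2021} on critical points is not treated here.

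Section~\ref{sec:pre} recalls the two network models. Section~\ref{sec:approximation} states and proves the separation. Section~\ref{sec:conclusion} discusses the construction and two remaining questions.

\section{Complex-Reaction Networks} \label{sec:pre}
We use the model of~\cite{zhang2021}. Write $[\cdot]_R$ and $[\cdot]_I$ for real and imaginary parts, and identify $\bz\in\mathbb{C}^d$ with $\bx=([\bz]_R,[\bz]_I)\in\mathbb{R}^{2d}$. The zReLU activation keeps its argument when the phase lies in $[0,\pi/2]\cup[\pi,3\pi/2]$ and returns zero otherwise.\footnote{The statement of~\cite[Theorem 2]{zhang2021} calls the activation PReLU. The only complex activation defined in that paper is this zReLU, and the restatement in~\cite[Lemma 2]{wu2021} uses it.} Equivalently,
\[
\sigma_{cr}(s+t\ii)=(s+t\ii)\,\one\{st\geq0\} \qquad (s,t\in\mathbb{R}).
\]
A complex-reaction network with one hidden layer of $m$ neurons is a function
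\begin{equation}\label{eq:cr}
f_{CR}(\bz)=\Big[\sum_{j=1}^m v_j\,\sigma_{cr}(\bw_j^{\top}\bz-b_j)-b_0\Big]_R ,
\qquad \bw_j\in\mathbb{C}^d,\quad v_j,b_j,b_0\in\mathbb{C}.
\end{equation}
It has $2m(d+2)+2$ real parameters.

A \emph{ridge function} with direction $\bw$ is a function $\bx\mapsto g(\bw^{\top}\bx)$, where $\bw$ is a real vector and $g:\mathbb{R}\to\mathbb{R}$ is Borel measurable. Biases and output weights can be absorbed into $g$. Hence every real-valued network with one hidden layer of at most $n$ neurons is a sum of $n$ ridge functions.

We write $[n]=\{1,\dots,n\}$, and $|U|$ for the area of a set $U\subset\mathbb{R}^2$. A planar direction $(w_1,w_2)$ is \emph{$\varepsilon$-axial} if $|w_1|\leq\varepsilon|w_2|$ or $|w_2|\leq\varepsilon|w_1|$. For $\bh\in\mathbb{R}^2$, the shift operator is $(T_{\bh}\varphi)(\bu)=\varphi(\bu+\bh)$. Any two shifts commute.

\section{Approximation} \label{sec:approximation}
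We prove the separation in the following form.

\begin{theorem}\label{thm:main}
Let $d,n\geq1$ be integers, and let $f(\bx)=\one\{\|\bx\|\leq1\}$ on $\mathbb{R}^{2d}$. There is a probability measure $\mu$, with a density and compact support, such that
\begin{itemize}
\item[i)] some complex-reaction network $f_{CR}$ with one hidden layer of six neurons and range in $[-1/2,1]$ satisfies
\[
\mathbb{E}_{\bx\sim\mu}\,(f_{CR}(\bx)-f(\bx))^2=0 ;
\]
\item[ii)] every sum $f_R$ of $n$ ridge functions satisfies
\[
\mathbb{E}_{\bx\sim\mu}\,(f_R(\bx)-f(\bx))^2\geq 1/200 .
\]
\end{itemize}
\end{theorem}

Theorem~\ref{thm:main} contains~\cite[Theorem 2]{zhang2021}. The target is radial, and the network in (i) has $12d+26$ parameters and serves for every accuracy. For any constants $C,C_1>0$, the choice $n=\lceil C\,C_1(2d+1)e^{2C_1d}\rceil$ in (ii) covers all real-valued networks with at most that many parameters. The choice $n=2^{2^d}$ exceeds every such bound for large $d$.

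The proof starts from a corner in the plane, namely the indicator of a quadrant. We place a measure around the corner under which $n$ ridge functions fail, provided that all their directions are close to the axes. We then mix $2n$ copies of this measure, compressed with very different aspect ratios. A given direction is far from both axes in the coordinates of at most one copy, so any $n$ ridge functions fail on at least half of the copies. We put the corner on the unit circle and compress so that the quadrant and the disc agree on every copy. This makes the target radial, while zReLU neurons can still compute it by detecting the quadrant.

We begin with the polynomial from which the measure is built.

\begin{lemma}\label{lemma:poly}
There is a real polynomial $P(\tau)=\sum_{j=0}^{M}p_j\tau^j$, divisible by $(1-\tau)^n$, with $p_0=1$ and $\sum_{j}|p_j|\leq3$.
\end{lemma}
Lemma~\ref{lemma:poly} is a crude version of the dual polynomial for the OR function~\cite{spalek2008}. It is easy because we need no bound on the degree $M$.

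\medskip
\noindent\textbf{Proof:} Let $K=2^{n+1}$, and put
\[
A(\tau)=\frac{\tau+\tau^2+\dots+\tau^K}{K},\qquad P=(1-\tau)(1-A)^n .
\]
Then $A(0)=0$ gives $p_0=1$, and $A(1)=1$ gives the divisibility. The sum $\|\cdot\|_1$ of the absolute values of the coefficients is submultiplicative. We have $\|A\|_1=1$ and $\|(1-\tau)A\|_1=2/K$, so
\[
\|P\|_1\leq 2+\sum_{j=1}^n\binom{n}{j}\|(1-\tau)A^j\|_1\leq 2+2^n\cdot\frac{2}{K}=3. \tag*{$\square$}
\]

Fix this $P$ and its degree $M$. Define a grid of disjoint unit squares, and a target on it, by
\[
I_j=[1-6j,\,2-6j],\qquad U=\bigcup_{0\leq j,k\leq M}I_j\times I_k,\qquad q(s,t)=\one\{s>0,\ t>0\}.
\]
Each coordinate of a point of $U$ lies in $[1,2]$ or in $[-6M,-4]$. On $U$, the function $q$ is the indicator of the single square $I_0\times I_0$. The next lemma is the heart of the proof.

\begin{lemma}\label{lemma:axial}
There exist $\varepsilon\in(0,1)$ and a probability measure $\nu$ on $U$, with a density, such that
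\[
\int (g-q)^2\dif\nu\geq 1/100
\]
whenever $g$ is a sum of $n$ ridge functions on $\mathbb{R}^2$ with $\varepsilon$-axial directions.
\end{lemma}
The proof uses the classical observation that a product of difference operators annihilates a sum of ridge functions; see~\cite{braess1993,pinkus2015}. It yields a test function orthogonal to $g$ but not to $q$. One density $\nu$ will dominate all these test functions.

\medskip
\noindent\textbf{Proof:} Fix a continuous function $B\geq0$ with $\int B=1$ and compact support in the interior of $I_0\times I_0$. Write $P=(1-\tau)^nQ$, $X=T_{(6,0)}$, and $Y=T_{(0,6)}$. For $\theta=(\alpha_1,\beta_1,\dots,\alpha_n,\beta_n)\in\mathbb{R}^{2n}$, define
\begin{equation}\label{eq:L}
L_\theta=Q(X)\,Q(Y)\prod_{r=1}^n\big(\mathrm{Id}-T_{(6,\,6\alpha_r)}\big)\big(\mathrm{Id}-T_{(6\beta_r,\,6)}\big),
\qquad \psi_\theta=L_\theta B .
\end{equation}
At $\theta=0$ we have $\psi_0=P(X)P(Y)B=\sum_{j,k}p_jp_k\,X^jY^kB$, and $X^jY^kB$ is supported in the interior of $I_j\times I_k$. Lemma~\ref{lemma:poly} therefore gives
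\[
\int q\,\psi_0=1 \qquad\text{and}\qquad \int|\psi_0|\leq9 .
\]

Multiplying out Eq.~\eqref{eq:L} gives a finite sum $L_\theta=\sum_l c_l\,T_{\bh_l(\theta)}$. Here $c_l$ does not depend on $\theta$, the shift $\bh_l(\theta)$ is continuous in $\theta$, and $\bh_l(0)\in\{0,6,\dots,6M\}^2$. Since $B$ is uniformly continuous, there is $\varepsilon\in(0,1)$ such that, for all $\|\theta\|_\infty\leq\varepsilon$, each $T_{\bh_l(\theta)}B$ is supported in the same square as $T_{\bh_l(0)}B$, and $|\psi_\theta-\psi_0|\leq1/|U|$ everywhere. For all such $\theta$, it follows that
\begin{equation}\label{eq:test}
\int q\,\psi_\theta=1 \qquad\text{and}\qquad |\psi_\theta|\leq\rho:=|\psi_0|+\frac{\one_U}{|U|} .
\end{equation}
Note that $\int\rho\leq10$. Let $\nu$ have density $\rho/\!\int\rho$.

Now take $g$ as in the statement. We may assume $\int(g-q)^2\dif\nu<\infty$. Then $g$ is Lebesgue integrable on $U$, because $\rho\geq1/|U|$ there. An $\varepsilon$-axial direction is orthogonal to some $(1,\alpha)$ with $|\alpha|\leq\varepsilon$, or to some $(\beta,1)$ with $|\beta|\leq\varepsilon$. So we can choose $\|\theta\|_\infty\leq\varepsilon$ such that, for each $r\in[n]$, the $r$-th ridge function is invariant under $T_{(6,6\alpha_r)}$ or under $T_{(6\beta_r,6)}$.

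The operator $L_\theta^*=\sum_l c_l\,T_{-\bh_l(\theta)}$ is the product in Eq.~\eqref{eq:L} with every shift reversed. Its factors commute, and each ridge function is annihilated by one of them. Thus $L_\theta^*g=0$ at every point, and a change of variables in each term gives
\[
\int g\,\psi_\theta=\int (L_\theta^*g)\,B=0 .
\]
This step needs only the integrability of $g$ on $U$, and not that of its summands. By Eq.~\eqref{eq:test} and the Cauchy--Schwarz inequality,
\[
1=\int(q-g)\,\psi_\theta\leq10\int|q-g|\dif\nu\leq10\Big(\int(q-g)^2\dif\nu\Big)^{1/2}. \tag*{$\square$}
\]

Next we move the corner to the point $-\ii$ of the unit circle. We use the parabolic scaling familiar from the analysis of curved edges~\cite{candes2004}:
\[
\Phi_a(s,t)=as+(3a^2t-1)\,\ii\in\mathbb{C}.
\]

\begin{lemma}\label{lemma:disc}
Let $0<a\leq1/6$ and $(s,t)\in U$. If $q(s,t)=1$, then $|\Phi_a(s,t)|^2\leq1-a^2$. If $q(s,t)=0$, then $|\Phi_a(s,t)|^2>1$.
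\end{lemma}
In words, the disc and the quadrant select the same square of the grid at every small scale.

\medskip
\noindent\textbf{Proof:} We have
\[
\frac{|\Phi_a(s,t)|^2-1}{a^2}=s^2-6t+9a^2t^2 .
\]
If $s,t\in[1,2]$, the right side is at most $4-6+1=-1$. If $t\leq-4$, it is positive. In the remaining case $s\leq-4$ and $t\in[1,2]$, it is at least $16-12>0$. $\hfill\square$

\begin{lemma}\label{lemma:six}
For $0<\eta<1$, there is a complex-reaction network $F:\mathbb{C}\to[-1/2,1]$ with six hidden neurons such that $F(s+t\ii)=q(s,t)$ whenever $\eta<|s|\leq1$ and $0<|t|\leq1$.
\end{lemma}
Lemma~\ref{lemma:six} is the only place where the complex activation enters.

\medskip
\noindent\textbf{Proof:} The function $s\mapsto[\sigma_{cr}(s+t\ii)]_R$ equals $\max\{s,0\}$ for $t>0$, $\min\{s,0\}$ for $t<0$, and $s$ for $t=0$. Hence, with $\zeta=s+t\ii$, the two-neuron network
\[
D(\zeta)=\frac{1}{\eta}\big[\sigma_{cr}(\zeta+\eta)-\sigma_{cr}(\zeta)\big]_R
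\]
takes values in $[0,1]$, and equals $\one\{st>0\}$ when $|s|>\eta$ and $t\neq0$. Put
\[
F(\zeta)=\tfrac12\big(D(\zeta)+D(\zeta+2\ii)+D(\zeta+2)-1\big).
\]
In the stated range this is $\frac12(\one\{st>0\}+\one\{s>0\}+\one\{t>0\}-1)=q(s,t)$. $\hfill\square$

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}:} Take $\varepsilon$ and $\nu$ from Lemma~\ref{lemma:axial}, and set
\[
a_k=\frac{\varepsilon^{2k}}{6M}\quad(k\in[2n]),\qquad \eta=\frac{a_{2n}}{2}.
\]
Independently draw $k$ uniformly from $[2n]$, $(s,t)$ from $\nu$, and $\by$ uniformly from the ball $\{\|\by\|\leq\eta\}$ in $\mathbb{C}^{d-1}$. For $d=1$, omit $\by$. Let $\mu$ be the distribution of
\[
\bz=\big(\Phi_{a_k}(s,t),\ \by\big)\in\mathbb{C}^d .
\]
Each $\Phi_{a_k}$ is an affine bijection, so $\mu$ has a density and compact support. Since $\|\by\|<a_k\leq1/6$, Lemma~\ref{lemma:disc} gives
\begin{equation}\label{eq:fq}
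f(\bz)=q(s,t).
\end{equation}

For (i), consider $z_1+\ii=a_ks+3a_k^2t\,\ii$. From $1\leq|s|,|t|\leq6M$ we get $\eta<|a_ks|\leq1$ and $0<|3a_k^2t|\leq1$. By Lemma~\ref{lemma:six} and Eq.~\eqref{eq:fq}, the network $f_{CR}(\bz)=F(z_1+\ii)$ satisfies
\[
f_{CR}(\bz)=q(a_ks,\,3a_k^2t)=q(s,t)=f(\bz).
\]

For (ii), take one of the $n$ ridge functions in $f_R$, and let $w_1,w_2$ be its weights on $[z_1]_R$ and $[z_1]_I$. For fixed $k$ and $\by$, it is a ridge function of $(s,t)$ with direction $(a_kw_1,\,3a_k^2w_2)$. This direction is $\varepsilon$-axial unless $w_1w_2\neq0$ and
\[
\varepsilon<3a_k\,|w_2/w_1|<1/\varepsilon .
\]
Any two of the $a_k$ differ by a factor of at least $\varepsilon^{-2}$, so this happens for at most one $k$. Therefore at least $n$ of the $2n$ values of $k$ make all $n$ directions $\varepsilon$-axial. Given such a $k$ and any $\by$, Lemma~\ref{lemma:axial} and Eq.~\eqref{eq:fq} show that the conditional expectation of $(f_R-f)^2$ is at least $1/100$. Averaging over $k$ and $\by$ gives at least $1/200$. $\hfill\square$

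\section{Conclusions} \label{sec:conclusion}
We have proved the approximation separation of~\cite{zhang2021} by an elementary argument in a single complex coordinate. Six complex neurons outperform any prescribed number of real ones on the indicator of a ball. The measure has to depend on that number, since finite sums of ridge functions are dense in $L_2(\mu)$ for each fixed $\mu$ of compact support.

The theorem of~\cite{zhang2021} leaves the measure, the radial function, and the size of the weights free, and our construction uses this freedom. Our measure is not rotation invariant. We make no claim about the particular pair that~\cite{zhang2021} takes from~\cite{eldan2016}. The upper bound for that pair passes from the moduli $|\sigma_{cr}|$ to real parts of neurons in the proof of~\cite[Lemma 2]{zhang2021}, a step that we could not verify and do not use. Our output weights $\pm1/(2\eta)$ are very large, and Appendix~\ref{app:weights} shows that large weights are unavoidable in Theorem~\ref{thm:main}. It would be interesting to find the smallest weights that suffice, and to decide whether a bounded number of complex neurons can give such a separation under a rotation-invariant measure.

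\appendix
\section{Large Weights Are Necessary} \label{app:weights}
This appendix is not used in the proof of Theorem~\ref{thm:main}. It relies on a special case of Jackson's theorem~\cite{cheney1966}: there is an absolute constant $C_0$ such that, for all $r>0$ and integers $k\geq1$, some polynomial of degree at most $k$ is within $C_0r/k$ of $|s|$ on $[-r,r]$.

\begin{proposition}\label{prop:weights}
Let $\mu$ be a probability measure with a density and compact support, and let $W>0$. Suppose that the network in Eq.~\eqref{eq:cr} satisfies $|v_j|\,|\bw_j^{\top}\bz-b_j|\leq W$ on the support of $\mu$ for every $j\in[m]$. Then for each integer $k\geq1$, some sum $f_R$ of $2m(k+1)+1$ ridge functions satisfies
\[
\|f_R-f_{CR}\|_{L_2(\mu)}\leq 2C_0\,mW/k .
\]
\end{proposition}
Thus, for $n\geq10m$, a constant error against all sums of $n$ ridge functions forces $W=\Omega(n/m^2)$.

\medskip
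\noindent\textbf{Proof:} Neurons with $\bw_j=0$ or $v_j=0$ contribute constants. For any other neuron, write $\bw_j^{\top}\bz-b_j=s+t\ii$. Here $s$ and $t$ are real affine functions of $\bx$, almost surely nonzero and bounded by $W/|v_j|$. Almost surely,
\[
2\sigma_{cr}(s+t\ii)=s+t\ii+|s|\operatorname{sgn}t+\ii\,|t|\operatorname{sgn}s .
\]
All the affine terms of the network add up to one ridge function.

In the term $|s|\operatorname{sgn}t$, replace $|s|$ by a polynomial $p(s)$ of degree at most $k$, at a cost of at most $C_0W/(k|v_j|)$. Then replace $\operatorname{sgn}t$ by a smooth function $S(t)$, at an arbitrarily small cost in $L_2(\mu)$. If $S_l$ is an $l$-fold antiderivative of $S$, then
\[
s^lS(t)=\lim_{\tau\to0}\tau^{-l}\sum_{e=0}^{l}(-1)^{l-e}\binom{l}{e}S_l(t+e\tau s)
\]
uniformly on compact sets. Hence $p(s)S(t)$ is a uniform limit, on the support of $\mu$, of sums of $k+1$ ridge functions with arguments $t+e\tau s$, $0\leq e\leq k$.

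The term $|t|\operatorname{sgn}s$ is treated in the same way. Each of these $2m$ terms enters $f_{CR}$ with a coefficient of size at most $|v_j|/2$. The total error is therefore at most $C_0mW/k$ plus an arbitrarily small amount. $\hfill\square$

\end{document}
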